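# Safe or Live, but Not by Syntax

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how hard it is to characterise safety and liveness in probabilistic CTL (PCTL), in the sense of Katoen, Song and Zhang. We consider countable Markov chains, rational probability bounds and any sufficiently large finite set of atomic propositions. Safety of a formula is $\Pi^1_1$-complete, and liveness is $\Pi^1_2$-complete. The published completeness theorem for the safe fragment of PCTL is false and has no effective repair: no $\Sigma^1_1$ set of safe formulas expresses all safety properties of PCTL. For liveness, even $\Sigma^1_2$ sets fail, so side conditions on satisfiability do not help. If liveness is required only for prefixes with finitely many nodes, then a single satisfiability test gives a sound and complete characterisation. Finally, some PCTL formula is not the conjunction of a safe PCTL formula and a liveness property.

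## 1 Introduction

The distinction between safety and liveness goes back to Lamport [9]. Alpern and Schneider [1] identified the two classes with the closed and the dense sets, and showed that every property is an intersection of one of each. Manolios and Trefler [11] extended this to branching time. It is natural to ask whether the classification can be carried out inside a given logic. For LTL much of it can. Safety has a syntactic characterisation [2,16], and both parts of the decomposition of a formula are expressible in LTL [14].

Katoen, Song and Zhang [8] developed the theory for Markov chains and PCTL [5]. They decompose flat formulas with non-strict bounds, and they define a safe fragment $\mathrm{PCTL}_{safe}$, which is used for example in controller synthesis [13]. Their Theorem 5 states that this fragment expresses every safety property of PCTL without strict bounds. For liveness they give one sound fragment and one complete fragment. They leave open whether a single fragment can be both, and relate this question to PCTL satisfiability.

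Chodil and Kučera [3,4] have since proved that satisfiability is $\Sigma^1_1$-hard. It follows easily that liveness is $\Sigma^1_1$-hard and that safety is $\Pi^1_1$-hard. Hardness alone does not exclude a syntactic characterisation, because a fragment needs only one formula for each property. Since equivalence of formulas is $\Pi^1_1$, these bounds do rule out a decidable fragment for liveness. They still allow a decidable fragment for safety, and a liveness fragment with satisfiability side conditions as envisaged in [8].

We settle both questions. For rational bounds and sufficiently many atomic propositions, our contributions are:

- No $\Sigma^1_1$ fragment, and hence no recursively enumerable one, is sound and complete for safety. This remains true if the fragment only has to cover safe formulas whose bounds are all of the form $\geq q$.
- Liveness is $\Pi^1_2$-complete. Thus no sound and complete fragment can be enumerated even with an oracle for satisfiability.
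- Liveness with respect to finite prefixes reduces to one satisfiability test. This characterisation is sound and complete for all of PCTL.
- The decomposition into safety and liveness cannot be carried out in PCTL.

Our simulation of counter machines builds on an idea of [3,4]. A counter is stored as a pair of probabilities at an extreme point of a convex set, and decrementing is used to confine all pairs to that set. Our version lies within $\mathrm{PCTL}_{safe}$, can fix its model up to bisimilarity, and can output real vectors. The use of recurrent computations goes back to Harel [6].

*Organisation of the paper.* Section 2 fixes the definitions and Section 3 presents the simulation. Sections 4, 5 and 6 treat safety, liveness and decomposition. Section 7 concludes. The proofs of the lemmas and theorems are in the appendix.

## 2 Preliminaries

### 2.1 Probabilistic Trees

We follow [8]. A *probabilistic tree* (PT) is a countable rooted tree with nodes labelled by subsets of a finite set $AP$. Every inner node carries a distribution with full support on its children. The root has depth $0$. A PT is *total* if it has no leaves, and *finite-depth* if its depth is bounded. A finite-depth PT may branch infinitely.

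A finite-depth PT $t$ is a *prefix* of $T$, and $T$ *extends* $t$, if $t$ results from $T$ by turning some nodes into leaves. We regard a total PT as a Markov chain that starts at the root. Every countable Markov chain unfolds to one.

### 2.2 Probabilistic CTL

Formulas are given by
$$\Phi::=a\mid\neg\Phi\mid\Phi\wedge\Phi\mid[\varphi]_{\bowtie q},\qquad \varphi::=\mathsf X\Phi\mid\Phi\,\mathsf U\,\Phi\mid\Phi\,\mathsf W\,\Phi,$$
where $a\in AP$ and ${\bowtie}\in\{<,\leq,\geq,>\}$. A node satisfies $[\varphi]_{\bowtie q}$ if the probability of $\varphi$ from that node is $\bowtie q$. The symbols $\vee,\Diamond,\Box$ and the bound $=q$ are the usual abbreviations. Note that $[\Box\Phi]_{\geq1}$ holds at the root iff $\Phi$ holds at every node.

The fragment $\mathrm{PCTL}_{safe}$ is generated from propositional formulas by $\wedge$, $\vee$, $[\mathsf X\,\cdot]_{\geq q}$ and $[\cdot\,\mathsf W\,\cdot]_{\geq q}$. The definition in [8] also admits $[\Phi_1\mathsf U\Phi_2]_{\leq q}$ when $\neg\Phi_1$ and $\neg\Phi_2$ are in the fragment. This adds no expressive power, as the formula is equivalent to $[\neg\Phi_2\,\mathsf W\,(\neg\Phi_1\wedge\neg\Phi_2)]_{\geq1-q}$.

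**Standing assumptions.** Probability bounds are rational. The set $AP$ is fixed and finite, and its size exceeds an absolute constant determined in Section 3.

### 2.3 Safety and Liveness

A *property* is a set of total PTs. We identify a formula with its set of models.

**Definition 1.** A property $P$ is

- *safe* if every total $T\notin P$ has a prefix with no extension in $P$;
- *live* if every finite-depth PT has an extension in $P$;
- *finitely live* if every PT with finitely many nodes has an extension in $P$.

The first two notions are those of [8]. A *fragment* is a set of formulas. It is *sound* for a class if all its members are in the class. It is *complete* if every PCTL formula in the class is equivalent to a member.

### 2.4 The Analytical Hierarchy

All pointclasses are lightface. Fix a standard uniformly decidable list of trees $\Gamma_n\subseteq\mathbb N^*$ whose sets of infinite branches $Br(n)$ range over all $\Pi^0_1$ subsets of $\mathbb N^\omega$. We use the usual closure properties, the strictness of the hierarchy, and the following facts [12,15].

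- **(F1)** The set $\{n\mid Br(n)\neq\emptyset\}$ is $\Sigma^1_1$-complete. Every $\Sigma^1_1$ set of sequences is, uniformly, the projection of a $\Pi^0_1$ set.
- **(F2)** If $A\subseteq O\subseteq\mathbb N$, where $A$ is $\Sigma^1_1$ and $O$ is $\Pi^1_1$, then $A\subseteq Y\subseteq O$ for some $\Delta^1_1$ set $Y$.
- **(F3)** Every $\Pi^1_1$ relation between $\mathbb N^k\times2^\omega$ and $\mathbb N$ contains the $\Pi^1_1$ graph of a function with the same domain.
- **(F4)** Every $\Delta^1_1$ subset of $\mathbb N$ is computable from some $f$ with $Br(n)=\{f\}$ for some $n$.
- **(F5)** For some $\Sigma^1_1$ relation $R$, the set $\{n\mid\forall g\in2^\omega.\,R(n,g)\}$ is $\Pi^1_2$-complete.

Fact (F4) is the function form of the theorem that the sets $H_a$ are $\Pi^0_2$ singletons: pair $H_a$ with its least-witness function.

We code PTs by elements of $\mathbb N^\omega$. The truth values of all subformulas at all nodes form the unique solution of a condition that is arithmetical in the code. Hence $T\models\Phi$ is a $\Delta^1_1$ relation, satisfiability is $\Sigma^1_1$, and equivalence is $\Pi^1_1$.

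We also use the standard fact that a bounded random vector with values in a convex subset of $\mathbb R^m$, closed or not, has its mean in that subset.

## 3 Counter Machines in PCTL

### 3.1 The Machine

Fix $m\geq0$; we shall need $m=0$ and $m=15$. Let $bits(a)\in\{0,1\}^m$ list the $m$ lowest binary digits of $a\in\mathbb N$, and put
$$val(f)=\sum_{i\geq0}2^{-i-1}bits(f(i)),\qquad B_n=\{val(f)\mid f\in Br(n)\}.$$
Every $\Sigma^1_1$ subset of $[0,1]^m$ equals some $B_n$, with $n$ computable from an index of the set. To see this, apply (F1) to its set of digit sequences and store the witness in the higher digits of the numbers $f(i)$.

We use one nondeterministic counter machine $M$ that never halts. An instruction depends on the current location and on which counters are zero. It changes each counter by at most one and offers one or two next locations. Each *accepting* location $q$ has an output $o(q)\in\{0,1\}^m$.

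The machine starts with $n$ in its first counter and works in rounds. In round $i$ it makes binary choices until it chooses $0$, and lets $f(i)$ be the number of $1$s chosen. It then checks deterministically whether $f(0)\cdots f(i)\in\Gamma_n$. If not, it loops forever without accepting. Otherwise it executes exactly one instruction at an accepting location, with output $bits(f(i))$, and starts the next round.

A sequence $g\in2^\omega$ of choices determines a computation. This computation is *recurrent*, meaning that it accepts infinitely often, iff $g$ equals
$$g_f=1^{f(0)}0\,1^{f(1)}0\cdots\quad\text{for some }f\in Br(n).$$

Split every counter into a left and a right *cell*, called twins, whose sum is its value. Let $I$ be the set of cells. Initially the right cells are empty. Introduce the set of *directions*
$$J=\{x_\iota,y_\iota\mid\iota\in I\}\cup\{z_1,\dots,z_m\},\qquad K=|J|.$$

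- A step in direction $x_\iota$ moves one unit from cell $\iota$ to its twin, unless $\iota$ is empty. The location is unchanged.
- A step in any other direction *executes* one instruction. Increments go to the left cell. Decrements come from the left cell unless it is empty, and then from the right.

The change $e(q,Z,j,\iota)\in\{-1,0,1\}$ of cell $\iota$ depends only on the location $q$, the set $Z$ of empty cells and the direction $j$. So do the permitted next locations. The twins allow every non-empty cell to be decremented at any time without disturbing the computation.

### 3.2 The Encoding

A *letter* is a pair in $\Sigma=J\times\{0,1\}$. A *code* consists of a location, a clock in $\mathbb Z_{H+1}$ and a history in $\Sigma^H$. The constant $H$ is fixed in the proof of Lemma 1. We reserve one proposition $\sharp$ for Section 5 and represent codes injectively by subsets of $AP\setminus\{\sharp\}$. This is our requirement on $AP$. The propositional formula $acc$ says that the location is accepting.

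The letter of a node is the last entry of its history. The direction of a node is the first component of its letter. Each $j\in J$ also names a *register*, whose value at a node $s$ is
$$j(s)=K\cdot\Pr\nolimits_s(\text{the next letter is }(j,1)).$$
Write $z=(z_1,\dots,z_m)$. At a given node, $E_j$ denotes the conditional mean over its children with direction $j$.

**Definition 2 (Consistency).** A node $s$ is *consistent* if it carries a code $(q,\theta,\eta)$ and the following hold for some $Z\subseteq I$.

- **(C1)** Each direction has probability $1/K$. Each child carries a code with clock $\theta+1$. Its history is $\eta$ with the first letter dropped and a letter appended. Its location is permitted by $q$, $Z$ and its direction.
- **(C2)** $x_\iota(s)=y_\iota(s)=1$ for all $\iota\in Z$.
- **(C3)** $E_j[x_\iota]=2^{-e}x_\iota(s)$ and $E_j[y_\iota]=4^{-e}y_\iota(s)$ for all $j,\iota$, where $e=e(q,Z,j,\iota)$.
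- **(C4)** $E_j[z]=2z(s)-o(q)$ if $j$ executes and $q$ is accepting. Otherwise $E_j[z]=z(s)$.

A node *stores* $c\in\mathbb N^I$ if $x_\iota=2^{-c_\iota}$ and $y_\iota=4^{-c_\iota}$ for all $\iota$. Fix an initial code $(q_0,0,\eta_0)$, where $q_0$ is the initial location.

**Lemma 1.** From $n$ one can compute $\Psi_n\in\mathrm{PCTL}_{safe}$ expressing that all nodes are consistent, that the root has the initial code, and that it stores the initial cell contents for input $n$.

The intended models are described as follows. Let $w$ be the word of letters on the path to a node $s$, root excluded. Take the steps named by $w$ from the initial configuration, resolving choices by $g$, and let $(q,c)$ be the result. A total PT *follows* $(n,g)$ if at every node $s$:

- the code consists of $q$, the clock $|w|\bmod(H+1)$ and the last $H$ letters of $\eta_0w$;
- each direction has probability $1/K$, and $s$ stores $c$;
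- $z(s)=\sum_{i\geq1}2^{-i}o_i$, where $o_1,o_2,\dots$ are the outputs still to be produced.

These conditions fix the probability of every next letter. Let $D(n,g)$ be the PT that follows $(n,g)$ and has one child for each letter of positive probability. If $m=0$, then $D(n,g)$ is computable from $(n,g)$, and its prefix of depth $k$ depends only on $n$ and the first $k$ bits of $g$.

**Theorem 1 (Simulation).** Let $\Phi_n=\Psi_n\wedge[\Box[\Diamond acc]_{\geq1}]_{\geq1}$.

1. A PT following $(n,g)$ satisfies $\Phi_n$ iff $g=g_f$ for some $f\in Br(n)$. In that case $z(\mathit{root})=val(f)$.
2. If $T\models\Phi_n$, then $Br(n)\neq\emptyset$ and $z(\mathit{root})\in\operatorname{conv}B_n$.
3. If $m=0$ and $Br(n)=\{f\}$, then the models of $\Phi_n$ are exactly the PTs following $(n,g_f)$, and $\Phi_n$ is safe.

In particular, satisfiability is $\Sigma^1_1$-complete over our fixed $AP$.

## 4 Safety PCTL

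We first observe that Theorem 5 of [8] fails as stated.

**Example 1.** Let $\Phi=[\mathsf X[\mathsf Xa]_{\leq0}]_{\leq0}$. This formula has no negation and no strict bound. It is safe, because its truth depends only on the prefix of depth two.

Consider an unlabelled state $s$ that moves to an absorbing $a$-state with probability $\varepsilon$ and stays otherwise. Then $s\models\Phi$ iff $\varepsilon>0$.

Now suppose that $\Psi\in\mathrm{PCTL}_{safe}$ holds at $s$ for all $\varepsilon>0$. Choose positive $\varepsilon_i\to0$ along which each subformula holds in a constant set of states. By induction, each subformula also holds in those states for $\varepsilon=0$. Indeed, for sets of states $A,B$, the probabilities of $\mathsf XA$ and $A\,\mathsf W\,B$ are monotone in $A$ and $B$. They are also upper semicontinuous in $\varepsilon$, being infima of polynomials. Thus $\Psi\not\equiv\Phi$, even if $\Psi$ has real bounds.

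One might try to repair the theorem by forbidding upper bounds or by adding clauses to the fragment. Neither approach works.

**Theorem 2.** Under the standing assumptions:

1. The set of safe PCTL formulas is $\Pi^1_1$-complete.
2. For every $\Sigma^1_1$ set $\mathcal F$ of safe formulas there is a safe formula
$$\Psi\wedge[\Box[\Diamond acc]_{\geq1}]_{\geq1},\qquad\Psi\in\mathrm{PCTL}_{safe},$$
that is equivalent to no member of $\mathcal F$. The members of $\mathcal F$ may come from any logic whose satisfaction relation on total PTs is $\Delta^1_1$.

Part 2 is the main assertion. Part 1 shows that it is optimal, since the set of all safe formulas is a sound and complete $\Pi^1_1$ fragment.

The idea is that one hyperarithmetical set lists enough bad prefixes for all members of $\mathcal F$ at once. Safe PCTL formulas, however, can force computations of arbitrarily high hyperarithmetical degree.

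## 5 Liveness PCTL

From now on we use all of PCTL, including negation and strict bounds, and take $m=15$.

### 5.1 Convex Tests

A live formula must tolerate an arbitrary prefix, so a simulation can only start below the leaves of that prefix. Averages can nevertheless be passed through the prefix.

Fix a surjection from labels to *kinds* $\{0,\dots,5\}$. Let $h\in\{1,2\}$, and consider a PT without leaves at depth less than $h$. The *$h$-profile* of a child $c$ of the root is the vector $v(c)\in[0,1]^5$ given by
$$v_a(c)=\Pr(\text{the path visits }c\text{ and has kind }a\text{ at depth }h),\qquad 1\leq a\leq5.$$
For a set $S$ of children let $v(S)=\sum_{c\in S}v(c)$. Let $v^*$ be the sum over all children.

**Lemma 2 (Convex tests).** From $h\in\{1,2\}$ and an index of a convex $\Sigma^1_1$ set $G\subseteq[0,1]^{15}$ one can compute a formula $Test^h_G$ with the following property. A finite-depth PT without leaves at depth less than $h$ has an extension satisfying $Test^h_G$ iff $(v(S),v(S'),v^*)\in G$ for some sets $S,S'$ of children of its root.

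### 5.2 Finite-Depth Prefixes

**Theorem 3.** Under the standing assumptions, the set of live PCTL formulas is $\Pi^1_2$-complete. No $\Sigma^1_2$ fragment is sound and complete for liveness.

The proof uses finitely many convex tests, of which one succeeds unless the root has infinitely many children with prescribed profiles. Those children then serve as addresses, and give access to infinitely many further tests.

A set that is recursively enumerable in the satisfiability problem is $\Sigma^1_2$. Hence no effective grammar with side conditions on satisfiability, validity or equivalence is sound and complete for liveness. This answers the question of [8] in the negative.

### 5.3 Finite Prefixes

Infinite branching is essential in Theorem 3. For finite prefixes, the link with satisfiability suggested in [8] is exact.

**Theorem 4.** Under the standing assumptions, the set of finitely live PCTL formulas is $\Sigma^1_1$-complete. In particular, from any PCTL formula $\Phi$ one can compute a formula $\Phi^\circ$ such that
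$$\Phi\text{ is finitely live}\iff\Phi^\circ\text{ is satisfiable}.$$
No $\Pi^1_1$ fragment is sound and complete for finite liveness.

The definition alone gives only a $\Pi^1_2$ upper bound, because a finite prefix has arbitrary real probabilities. We remove this quantifier with the following lemma. It is a variant, for sets that need not be closed, of Hoffman's theorem on covering polyhedra [7].

**Lemma 3.** Let a non-empty relatively open convex set $\Delta\subseteq\mathbb R^d$ be the union of convex sets $C_1,\dots,C_r$. There is a finite family $\mathcal L$ of affine subspaces of $\operatorname{aff}\Delta$, containing $\operatorname{aff}\Delta$, with the following property. For $L\in\mathcal L$, every point of $\Delta\cap L$ either lies in some $L'\in\mathcal L$ with $L'\subsetneq L$, or is interior to some $C_i\cap L$ relative to $L$.

## 6 Decomposition

Every property is an intersection of a safety and a liveness property, and for flat formulas with non-strict bounds the two parts are constructed within PCTL in [8]. This does not extend to the full logic, whichever decomposition is chosen.

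**Theorem 5.** Under the standing assumptions, there is a PCTL formula $\Phi$ such that whenever $\Phi=P_s\cap P_l$ with $P_s$ safe and $P_l$ live, $P_s$ is not $\Pi^1_1$. In particular, $P_s$ is not expressible in PCTL.

## 7 Conclusions

The table collects the results under the standing assumptions. In each row, the set of all formulas in the class is a sound and complete fragment whose level cannot be lowered.

| Class | Recognising its formulas | No sound and complete fragment in |
|---|---|---|
| Safety | $\Pi^1_1$-complete | $\Sigma^1_1$ |
| Liveness | $\Pi^1_2$-complete | $\Sigma^1_2$ |
| Finite liveness | $\Sigma^1_1$-complete | $\Pi^1_1$ |

We have not minimised the number of propositions or treated equivalence over finite Markov chains only. It also remains open whether Theorem 3 holds for formulas in positive normal form that use only bounds $\geq q$.

## References

1. B. Alpern, F. B. Schneider. Defining liveness. *Inf. Process. Lett.* 21, 1985.
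2. E. Chang, Z. Manna, A. Pnueli. Characterization of temporal property classes. *ICALP*, 1992.
3. M. Chodil, A. Kučera. The general and finite satisfiability problems for PCTL are undecidable. arXiv:2404.10648, 2024.
4. M. Chodil, A. Kučera. The satisfiability and validity problems for probabilistic computational tree logic are highly undecidable. arXiv:2504.19207, 2025.
5. H. Hansson, B. Jonsson. A logic for reasoning about time and reliability. *Formal Aspects Comput.* 6, 1994.
6. D. Harel. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. *J. ACM* 33, 1986.
7. A. J. Hoffman. On the covering of polyhedra by polyhedra. *Proc. AMS* 23, 1969.
8. J.-P. Katoen, L. Song, L. Zhang. Probably safe or live. *CSL-LICS*, 2014. Numbering as in arXiv:1401.7171.
9. L. Lamport. Proving the correctness of multiprocess programs. *IEEE Trans. Softw. Eng.* 3, 1977.
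10. A. Louveau. A separation theorem for $\Sigma^1_1$ sets. *Trans. AMS* 260, 1980.
11. P. Manolios, R. Trefler. Safety and liveness in branching time. *LICS*, 2001.
12. Y. N. Moschovakis. *Descriptive Set Theory*, 2nd ed. AMS, 2009.
13. G. Ohlmann, E. Hamel-De le Court, F. Belardinelli. Synthesis of safety specifications for probabilistic systems. arXiv:2511.16579, 2025.
14. G. Petric Maretić, M. Torabi Dashti, D. Basin. LTL is closed under topological closure. *Inf. Process. Lett.* 114, 2014.
15. G. E. Sacks. *Higher Recursion Theory*. Springer, 1990.
16. A. P. Sistla. Safety, liveness and fairness in temporal logic. *Formal Aspects Comput.* 6, 1994.

## A Proofs

### Proof of Lemma 1

Every set of codes is defined by a propositional formula. For propositional $A$, the equation $\Pr(\mathsf XA)=p$ is expressed by $[\mathsf XA]_{\geq p}\wedge[\mathsf X\neg A]_{\geq1-p}$. This handles the condition at the root, and also (C1) and (C2) for a given code and a given $Z$.

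Let $\lambda_1,\lambda_2,\dots$ be the letters after $s$. Given (C1), for registers $r$ and directions $j$ we have
$$r(s)=K\Pr\nolimits_s(\lambda_1=(r,1)),\qquad E_j[r]=K^2\Pr\nolimits_s(\lambda_1\in\{j\}\times\{0,1\},\ \lambda_2=(r,1)).$$
After multiplication by $4$, each scalar equation in (C3) and (C4) therefore reads $\mathbb E_s[F(\lambda_1,\lambda_2)]=0$ for an integer-valued function $F$. Choose an integer $N\geq1$ bounding all these $|F|$. It does not depend on $H$. Choose $H$ with $K^{H-2}\geq2N$.

Suppose that (C1) holds at every node. Then the directions of $\lambda_3,\dots,\lambda_H$, read as digits, form a uniform number $\nu\in\{0,\dots,K^{H-2}-1\}$ that is independent of $(\lambda_1,\lambda_2)$. The event
$$A:\quad\nu<F(\lambda_1,\lambda_2)+N$$
has probability $(\mathbb E_s[F]+N)/K^{H-2}$. So the equation holds iff $A$ has probability $p=N/K^{H-2}$.

The event $A$ is a propositional condition on the history $H$ steps after $s$. Let $b$ say that the clock is $\theta+H$. The first $b$-node on a path from $s$ is exactly $H$ steps away. Hence the equation is expressed by
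$$[\neg b\;\mathsf W\,(b\wedge A)]_{\geq p}\ \wedge\ [\neg b\;\mathsf W\,(b\wedge\neg A)]_{\geq1-p}.$$

Let $Inv$ be the disjunction, over all codes and all $Z$, of the resulting formulas for Definition 2. Every disjunct includes (C1), so $[\Box Inv]_{\geq1}$ says exactly that all nodes are consistent. Let $\Psi_n$ be its conjunction with the root condition. ∎

### Proof of Theorem 1

*Part 1.* A PT following $(n,g)$ satisfies (C1)–(C4) at every node, with $Z$ the set of empty cells. So it satisfies $\Psi_n$. From every node, almost surely infinitely many steps execute. If the computation is recurrent, $acc$ is therefore reached almost surely from every node. Otherwise some node lies beyond the last accepting configuration, and $acc$ is unreachable from it. The value of $z(\mathit{root})$ is given by the definition.

*Part 2.* Let $T\models\Phi_n$, and fix a witness $Z$ for consistency at each node. By (C1), all registers lie in $[0,1]$.

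Fix a cell $\iota$ and write $x=x_\iota$, $y=y_\iota$. We claim that $y\geq x^2$ at every node. Let $\delta$ be the supremum of $x^2-y$ over all nodes. If $\iota\in Z$ at $s$, then $x(s)^2-y(s)=0$. Otherwise direction $j=x_\iota$ decrements $\iota$, and (C3) gives
$$x(s)^2-y(s)=\tfrac14\bigl(E_j[x]^2-E_j[y]\bigr)\leq\tfrac14E_j[x^2-y]\leq\delta/4.$$
Thus $\delta\leq\max(0,\delta/4)$, which proves the claim.

Next suppose that $s$ stores $c$. If $\iota\in Z$, then $c_\iota=0$ by (C2). If $\iota\notin Z$, then $2x(s)\leq1$ by (C3), so $c_\iota>0$. Hence $Z$ is the set of empty cells. For any direction $j$, (C3) and the claim yield
$$E_j[x]^2\leq E_j[x^2]\leq E_j[y]=4^{-c_\iota-e}=E_j[x]^2.$$
Both inequalities are therefore equalities. So every child with direction $j$ has $x=2^{-c_\iota-e}$ and $y=x^2$.

By induction on depth, every node stores cell contents, and every path performs the steps of Section 3.1 correctly. Almost every path executes infinitely often. By the second conjunct of $\Phi_n$, almost every path also visits $acc$ infinitely often. So almost every path carries a recurrent computation, belonging to some $f\in Br(n)$.

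On a path $s_0s_1\cdots$, let $o_1,\dots,o_a$ be the outputs of the first $i$ steps, and put
$$V_i=\sum_{k=1}^a2^{-k}o_k+2^{-a}z(s_i).$$
By (C4), this is a bounded martingale. It converges almost surely to $val(f)$. Hence $z(s_0)=\mathbb E[val(f)]\in\operatorname{conv}B_n$.

*Part 3.* Every node of a model has positive probability, so it lies on a path with a recurrent computation. The only such computation is the one given by $g_f$. By the analysis in Part 2, the model follows $(n,g_f)$. The converse is Part 1.

If a PT does not follow $(n,g_f)$, this is witnessed by one node, the path to it and its children. No extension of a prefix containing these nodes follows $(n,g_f)$. Thus $\Phi_n$ is safe. ∎

### Proof of Theorem 2

Take $m=0$.

*Part 1.* A formula $\Phi$ is safe iff for every $T\not\models\Phi$ there is $k\in\mathbb N$ such that every $T'$ agreeing with $T$ up to depth $k$ violates $\Phi$. This condition is $\Pi^1_1$.

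For hardness, consider $[\Diamond\Phi_n]_{\geq1}$. If $Br(n)=\emptyset$, it is unsatisfiable and hence safe. Otherwise it is live, since we can attach a model of $\Phi_n$ below every leaf of a finite-depth PT. It fails in a PT with constant labels, because the clock must advance. A live property that omits some total PT is not safe. Now apply (F1).

*Part 2.* The first step is a uniform version of the closed-set case of Louveau's theorem [10], and we give the standard separation argument. For a formula $\Theta$, put
$$C(\Theta,n)=\{g\in2^\omega\mid D(n,g)\models\Theta\}.$$
This set is uniformly $\Delta^1_1$. With $\sigma$ ranging over finite binary words, define
$$O=\{(\Theta,n,\sigma)\mid\text{no extension of }\sigma\text{ is in }C(\Theta,n)\},$$
$$V=\{(\Theta,n,g)\mid\Theta\in\mathcal F,\ g\notin C(\Theta,n)\}.$$
Then $O$ is $\Pi^1_1$ and $V$ is $\Sigma^1_1$.

Let $(\Theta,n,g)\in V$. As $\Theta$ is safe, some prefix of $D(n,g)$ has no extension satisfying $\Theta$. That prefix depends on finitely many bits of $g$. Hence $(\Theta,n,g{\restriction}k)\in O$ for some $k$.

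By (F3), there is a $\Pi^1_1$ relation $U(\Theta,n,g,k)$ that selects exactly one such $k$ whenever one exists. The set
$$A=\{(\Theta,n,\sigma)\mid\exists g\text{ extending }\sigma.\ (\Theta,n,g)\in V\ \wedge\ \forall k\neq|\sigma|.\ \neg U(\Theta,n,g,k)\}$$
is $\Sigma^1_1$. It consists of the selected initial segments of members of $V$, so $A\subseteq O$. By (F2), choose a $\Delta^1_1$ set $Y$ with $A\subseteq Y\subseteq O$. For all $\Theta\in\mathcal F$ and all $n$ we obtain
$$g\in C(\Theta,n)\iff\forall k.\ (\Theta,n,g{\restriction}k)\notin Y.$$
Thus $C(\Theta,n)$ is the set of branches of a binary tree computable from $Y$. If it is a singleton, its member is computable from $Y$, by König's lemma.

Apply (F4) to the Turing jump of $Y$. This gives $n$ with $Br(n)=\{f\}$, where $f$ is not computable from $Y$. By Theorem 1, $\Phi_n$ is safe and $C(\Phi_n,n)=\{g_f\}$. Since $g_f$ computes $f$, no $\Theta\in\mathcal F$ is equivalent to $\Phi_n$. ∎

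### Proof of Lemma 2

Let $\mathbf e_1,\dots,\mathbf e_5$ be the unit vectors of $\mathbb R^5$, and let $\mathbf e_0=0$. For a kind $a$ and bits $\sigma,\sigma'$, put
$$\rho(a,\sigma,\sigma')=(\sigma\mathbf e_a,\sigma'\mathbf e_a,\mathbf e_a)\in\{0,1\}^{15}.$$
For each such $\rho$, compute $n(\rho)$ with
$$B_{n(\rho)}=\{(\mathbf 1+w-\rho)/2\mid w\in G\}.$$
This set is convex. Let $kind_a$ say that a node has kind $a$, and let $b_l$ say that its letter is $(z_l,1)$. Define
$$\begin{aligned}
Clean&=[\Box\neg\sharp]_{\geq1},\\
Cert_\rho&=\sharp\wedge[\mathsf X\,Clean]_{\geq1}\wedge\Phi_{n(\rho)},\\
A^1_{\sigma\sigma'}&=\bigvee_{a=0}^5\bigl(kind_a\wedge[\Diamond Cert_{\rho(a,\sigma,\sigma')}]_{\geq1}\bigr),\qquad A^2_{\sigma\sigma'}=[\mathsf XA^1_{\sigma\sigma'}]_{\geq1},\\
Test^h_G&=\Bigl[\mathsf X\bigvee_{\sigma,\sigma'}A^h_{\sigma\sigma'}\Bigr]_{\geq1}\wedge\bigwedge_{l=1}^{15}\bigl[\neg Clean\;\mathsf U\,(Clean\wedge b_l)\bigr]_{=1/(2K)}.
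\end{aligned}$$

*Only if.* Take an extension satisfying $Test^h_G$. It has the same profiles as the prefix. For each child of the root, choose bits $\sigma,\sigma'$ such that it satisfies $A^h_{\sigma\sigma'}$. Let $S$ and $S'$ consist of the children with $\sigma=1$ and $\sigma'=1$, respectively. These bits and the kind at depth $h$ assign a vector $\rho$ to each path, and
$$\mathbb E[\rho]=(v(S),v(S'),v^*).$$

Almost every path contains a node $s$ of depth at least $h$ that satisfies $Cert_\rho$. This node is unique, since no $\sharp$ occurs below it. The first $Clean$ node of the path is the successor of $s$. So the $l$-th until formula has probability $\mathbb E[z_l(s)]/K$, and therefore $\mathbb E[z(s)]=\mathbf 1/2$.

By Theorem 1(2), the random vector $2z(s)-\mathbf 1+\rho$ lies in $G$ almost surely. Its mean is $\mathbb E[\rho]$, which thus lies in $G$.

*If.* Suppose that $w=(v(S),v(S'),v^*)\in G$. Use membership in $S$ and $S'$ as the bits. Every leaf then has a vector $\rho$. By Theorem 1(1), there is a model of $\Phi_{n(\rho)}$ with $z(\mathit{root})=(\mathbf 1+w-\rho)/2$. Put $\sharp$ on its root and on none of its other nodes, and make this root the only child of the leaf.

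The prefix has finite depth, so every path enters an attached model. This gives the first conjunct. Since $\mathbb E[\rho]=w$, the $l$-th until formula has probability $\mathbb E[1+w_l-\rho_l]/(2K)=1/(2K)$. ∎

### Proof of Theorem 3

Liveness is $\Pi^1_2$ by its definition. Suppose that $\mathcal F$ were a sound and complete $\Sigma^1_2$ fragment. Then $\Phi$ would be live iff $\exists\Theta\in\mathcal F.\ \Theta\equiv\Phi$, which is a $\Sigma^1_2$ condition. So it remains to prove hardness. With $R$ from (F5), we compute a formula $\Lambda_n$ that is live iff $\forall g.\,R(n,g)$.

We use the following consequence of strict convexity.

> $(*)$ If a convex combination $(p_1,p_2)$ of points $(u,u^2)$ satisfies $p_2\leq p_1^2$, then all points with positive weight coincide.

*Construction.* For $g\in2^\omega$, let $\gamma(g)=(\kappa,\kappa^2)$, where $\kappa=\sum_{i\geq0}g(i)4^{-i-2}$. The map $\gamma$ is injective and has compact image. Put
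$$Y_0=\operatorname{conv}\{\gamma(g)\mid R(n,g)\}.$$
For $k\geq1$, let $Y_k$ be the $k$-th open rational rectangle if it misses the image of $\gamma$, and let $Y_k=\emptyset$ otherwise. This case distinction is arithmetical, as it suffices to check eventually zero sequences $g$. So the $Y_k$ are convex and uniformly $\Sigma^1_1$. If $\forall g.\,R(n,g)$, they cover the plane. If $\neg R(n,g)$, none of them contains $\gamma(g)$, by $(*)$.

Let $u_k=4^{-k-1}$ for $k\geq0$, so that $\sum_{i\geq k}u_i=4u_k/3$. Define distinct *addresses* $a_0=(0,0)$ and $a_{k+1}=(u_k,u_k^2)$. Consider the following convex conditions on $(v',v'')\in[0,1]^5\times[0,1]^5$:
$$\begin{aligned}
C^1_k:&\quad u_k/2\leq v'_1<u_k,\\
C^2_k:&\quad u_k/2\leq v'_1\leq2u_k\ \text{ and }\ v'_2>u_k^2+u_k(v'_1-u_k)/4,\\
C^3_k:&\quad u_k/2\leq v'_1\leq2u_k\ \text{ and }\ v'_3<u_k^3,\\
C^4_k:&\quad v''_1<1/3,\\
C^5_k:&\quad v''_1>1/3,\\
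C^6_k:&\quad(v''_4,v''_5)\in Y_k.
\end{aligned}$$
Within $[0,1]^{15}$, define
$$G_0=\{(v,v',v'')\mid (v''_2)^2<v''_1v''_3\},$$
$$G_j=\operatorname{conv}\bigcup_k\{(v,v',v'')\mid(v_1,v_2)=a_k\text{ and }C^j_k(v',v'')\}\qquad(1\leq j\leq6).$$
The set $G_0$ is convex because the geometric mean is concave. All seven sets are $\Sigma^1_1$, uniformly in $n$. Put
$$\Lambda_n=[\mathsf X\,Test^1_{G_0}]_{>0}\ \vee\ \bigvee_{j=1}^6Test^2_{G_j}.$$

Let $t$ be a finite-depth PT without leaves at depth less than $2$, and let $v$ denote $2$-profiles. For a child $c$, the vector $v(c)$ is a positive multiple of the total $1$-profile of the subtree at $c$. By Lemma 2, $t$ therefore extends to a model of $\Lambda_n$ iff one of the following holds:

- (a) some child $c$ has $v_2(c)^2<v_1(c)v_3(c)$;
- (b) $(v(S),v(S'),v^*)\in G_j$ for some $S,S'$ and some $j\geq1$.

*Suppose that $\forall g.\,R(n,g)$.* Every finite-depth PT can first be extended to one without leaves at depth less than $2$. Assume that both (a) and (b) fail for such a $t$. Taking $S=\emptyset$ and $j=4,5$ shows that $v^*_1=1/3$.

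We find distinct children $c_0,c_1,\dots$ such that $v(c_k)$ begins with $(u_k,u_k^2,u_k^3)$. Suppose that $c_0,\dots,c_{k-1}$ have been found, and write $u=u_k$. The address $a_k$ is realised by $S=\{c_{k-1}\}$, or by $S=\emptyset$ if $k=0$. Hence no pair $(v(S'),v^*)$ satisfies any $C^j_k$.

The first coordinates of the remaining children sum to $4u/3$. If each were below $u/2$, some partial sum would lie in $[u/2,u)$ and satisfy $C^1_k$. So some remaining child has a profile $p$ with $u/2\leq p_1\leq4u/3$. Since $C^1_k,C^2_k,C^3_k$ fail for $p$, we have
$$p_1=u+\delta\ \text{ with }\ 0\leq\delta\leq u/3,\qquad p_2\leq u^2+u\delta/4,\qquad p_3\geq u^3.$$
Since (a) fails,
$$u^4+u^3\delta\ \leq\ p_1p_3\ \leq\ p_2^2\ \leq\ u^4+u^3\delta\left(\tfrac12+\tfrac1{48}\right).$$
Thus $\delta=0$, and then $p_2=u^2$ and $p_3=u^3$. Take this child as $c_k$.

All addresses are now realised. But $(v^*_4,v^*_5)$ lies in some $Y_k$, so (b) holds with $j=6$. This contradiction shows that $\Lambda_n$ is live.

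*Suppose that $\neg R(n,g)$.* Construct $t$ of depth $2$ as follows. For $k\geq0$, the root has a child $c_k$ of probability $u_k+u_k^2+u_k^3$ and profile $(u_k,u_k^2,u_k^3,0,0)$. These probabilities sum to $\frac13+\frac1{15}+\frac1{63}<\frac12$. One more child takes the remaining probability and has profile $(0,0,0,\gamma(g))$, with its surplus going to kind $0$.

Condition (a) fails for $t$. Suppose that (b) holds. Every set $S$ satisfies $v_2(S)\leq v_1(S)^2$. By $(*)$, the convex combination witnessing (b) uses a single address $a_k$. As $C^j_k$ is convex, $(v(S'),v^*)$ satisfies $C^j_k$.

This is impossible for $j=4,5$, since $v^*_1=1/3$. It is impossible for $j=6$, since $\gamma(g)\notin Y_k$. For $j\leq3$ we have $u_k/2\leq v_1(S')\leq2u_k$. If $i$ is least with $c_i\in S'$, then $u_i\leq v_1(S')\leq4u_i/3$, which forces $i=k$. Hence $v_1(S')\geq u_k$ and $v_3(S')\geq u_k^3$. Moreover,
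$$v_2(S')-u_k^2=\sum_{i>k,\ c_i\in S'}u_i^2\ \leq\ \frac{u_k}4\bigl(v_1(S')-u_k\bigr).$$
So $C^1_k,C^2_k,C^3_k$ fail as well. Thus $t$ has no extension satisfying $\Lambda_n$. ∎

### Proof of Lemma 3

We use induction on $\dim\Delta$, the case of dimension $0$ being trivial. Interiors and closures are taken in $\operatorname{aff}\Delta$. A convex set with empty interior is nowhere dense. So the closures of the $C_i$ with non-empty interior cover $\Delta$.

Call $p\in\Delta$ *exceptional* if it is interior to no $C_i$. For such $p$, let $I(p)$ consist of those $i$ for which $C_i$ has non-empty interior and $p\in\overline{C_i}$. These closures cover a neighbourhood of $p$.

We claim that $F=\bigcap_{i\in I(p)}\overline{C_i}$ has empty interior. Otherwise some point $w$ is interior to every $C_i$ with $i\in I(p)$, and $w\neq p$. A point slightly beyond $p$ on the ray from $w$ lies in $\overline{C_i}$ for some $i\in I(p)$. By convexity, $p$ is then interior to $C_i$, a contradiction.

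There are finitely many such sets $F$, and each lies in a hyperplane. So finitely many hyperplanes $L$ meeting $\Delta$ contain all exceptional points. Apply the induction hypothesis to each $\Delta\cap L$. Let $\mathcal L$ be the union of the resulting families, together with $\operatorname{aff}\Delta$. ∎

### Proof of Theorem 4

As in the proof of Theorem 2, $[\Diamond\Phi_n]_{\geq1}$ is finitely live iff $Br(n)\neq\emptyset$. This gives $\Sigma^1_1$-hardness. A sound and complete $\Pi^1_1$ fragment would make finite liveness $\Pi^1_1$, so there is none. We now prove membership in $\Sigma^1_1$. The existence of $\Phi^\circ$ then follows from the $\Sigma^1_1$-completeness of satisfiability.

*Convexity.* Fix $\Phi$ and a *shape*, that is, a finite labelled tree without probabilities. A PT of this shape is determined by the probabilities $p_\ell$ of reaching its leaves $\ell$. These vectors $p$ form a relatively open simplex $\Delta$. Write $p_s$ for the probability of reaching a node $s$.

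Let $\tau$ assign to each node of the shape a set of state subformulas of $\Phi$, with $\Phi\in\tau(\mathit{root})$. Let $C_\tau$ consist of those $p\in\Delta$ that have a total extension in which each node $s$ of the shape satisfies exactly the subformulas in $\tau(s)$. There are finitely many sets $C_\tau$, and they are uniformly $\Sigma^1_1$. The formula $\Phi$ is finitely live iff they cover $\Delta$ for every shape.

Each $C_\tau$ is convex. Let $T,T'$ witness $p,p'\in C_\tau$, and let $p''=\lambda p+(1-\lambda)p'$ with $0<\lambda<1$. Extend the PT given by $p''$ as follows. Give each leaf $\ell$ its children from both $T$ and $T'$, with their subtrees. Scale their probabilities by $\lambda p_\ell/p''_\ell$ and $(1-\lambda)p'_\ell/p''_\ell$, respectively.

At a node $s$ of the shape, the new path measure is the mixture of those in $T$ and $T'$, with weights $\lambda p_s/p''_s$ and $(1-\lambda)p'_s/p''_s$. A probability bound and its negation are both preserved by mixtures. By induction on subformulas, every node keeps its truth values. Hence $p''\in C_\tau$.

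*Covering is $\Sigma^1_1$.* Let $\mathcal L$ be a finite family of affine subspaces of $\operatorname{aff}\Delta$ that contains $\operatorname{aff}\Delta$. For $L\in\mathcal L$ and $k\geq1$, let $F_{L,k}$ be the set of $p\in L$ such that

- all coordinates of $p$ are at least $1/k$, and
- $p$ has distance at least $1/k$ from every $L'\in\mathcal L$ with $L'\subsetneq L$.

These sets are compact. Their union is $\Delta$, as one sees by taking a minimal member of $\mathcal L$ through a given point. We claim that the $C_\tau$ cover $\Delta$ iff

> $(**)$ there is such a family $\mathcal L$ for which every $F_{L,k}$ is covered by finitely many simplices, each having all its vertices in a single $C_\tau$.

Condition $(**)$ suffices, because the $C_\tau$ are convex. Conversely, if they cover $\Delta$, take $\mathcal L$ from Lemma 3. Each point of $F_{L,k}$ then has a neighbourhood in $L$ that is a simplex inside some $C_\tau$. Compactness gives $(**)$.

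That given simplices cover $F_{L,k}$ is a first-order statement over the real field, in their vertices and the parameters of $\mathcal L$. By Tarski's quantifier elimination, it is uniformly arithmetical in these reals. Membership of a vertex in $C_\tau$ is $\Sigma^1_1$. All other quantifiers in $(**)$ are existential real quantifiers or number quantifiers, and shapes are coded by numbers. Hence finite liveness is $\Sigma^1_1$. ∎

### Proof of Theorem 5

Let $A=\{n\mid Br(n)\neq\emptyset\}$ and $u_n=4^{-n-1}$. Put $\Phi=Test^1_G$, where
$$G=\bigl\{(v,v',v'')\in[0,1]^{15}\bigm|(v''_1,v''_2)\in\operatorname{conv}\{(u_n,u_n^2)\mid n\in A\}\bigr\}.$$
Let $t_n$ consist of a root and three leaves of kinds $1,2,0$, with probabilities $u_n$, $u_n^2$ and $1-u_n-u_n^2$. Suppose that $\Phi=P_s\cap P_l$, with $P_s$ safe and $P_l$ live.

If $n\in A$, then by Lemma 2 every finite-depth extension of $t_n$ extends to a model of $\Phi$. Let $T$ be a total extension of $t_n$. Every prefix of $T$ then has an extension in $\Phi\subseteq P_s$. Since $P_s$ is safe, $T\in P_s$.

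If $n\notin A$, then by Lemma 2 and $(*)$ no extension of $t_n$ satisfies $\Phi$. Some extension of $t_n$ lies in $P_l$, and this extension is therefore not in $P_s$.

So $n\in A$ iff all total extensions of $t_n$ lie in $P_s$. If $P_s$ were $\Pi^1_1$, then $A$ would be $\Pi^1_1$, contradicting (F1). ∎
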